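# Unbounded spreading of wave packets in the localized phase of power-law random banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real Gaussian matrices on the infinite chain with entries $H_{xy}\sim|x-y|^{-\alpha}$, for any fixed $\alpha>1$ and any fixed bandwidth. We ask whether localization stops a wave packet released from one site. The spectrum is shown to be pure point. Nevertheless, for $1<\alpha<3/2$ the displacement $\langle|r|\rangle$ in a single sample grows as $t^{3-2\alpha}$: the ratio converges in distribution to a one-sided stable variable of index $1/(2\alpha-1)$ with an explicit random scale. For $\alpha>3/2$ the displacement is almost surely bounded. Its disorder average obeys a different law, $Ct^{2/\alpha-1}$ for $1<\alpha<2$, and we express $C$ through the density of states. Finally, the weight of an eigenfunction beyond distance $R$, divided by $R^{2-2\alpha}$, has a Lévy limit law.

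## I. Introduction

Random banded matrices model disordered wires and driven quantum systems. When the band has a sharp edge, a wave packet diffuses for a while and is then brought to rest by localization [2]. Mirlin, Fyodorov, Dittes, Quezada and Seligman [1] introduced the ensemble whose entries decay as $|x-y|^{-\alpha}$. For $\alpha>1$ they predicted localized states with tails $|\psi(r)|^2\propto r^{-2\alpha}$. Within this phase they singled out the range $1<\alpha<3/2$, where the motion at short times is superdiffusive, $\langle|r|\rangle\sim t^{1/(2\alpha-1)}$.

What does such a packet do at long times? We show that throughout this range it never stops, although every eigenstate is localized.

The exponents are easy to guess. At time $t$, two levels are in resonance if they differ by less than $1/t$. The nearest resonant partner of an occupied state is typically at distance $r\sim t$. It receives a weight $(tr^{-\alpha})^2$, which gives $\langle|r|\rangle\sim t^{3-2\alpha}$. The disorder average is instead dominated by partners at $r\sim t^{1/\alpha}$. These occur with probability $r/t$ and receive a weight of order one.

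The counting of resonant pairs is due to Mott and Levitov [8]. It has been applied to the conductivity and level correlations of strongly localized systems with power-law hopping [9]. Monthus and Garel [10] found Lévy sums in the perturbative expansion of eigenfunctions in the hopping. These treatments are heuristic.

On the rigorous side, Fan, Yang and Yin [3] proved the predicted lower bounds on the localization length for complex matrices with a growing bandwidth. For power-law hopping at strong disorder, localization and boundedness of low moments are known [4,5]. Localization at arbitrary disorder was obtained for chains with non-random power-law hopping in [6]. Unbounded moments together with point spectrum are known in specially constructed operators and in models with critical energies [7]. We know of no earlier determination of the long-time exponents or limit laws of the present ensemble.

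Our results require no small parameter. They need localization for every bandwidth as an input, and since we know no published proof of it, we include one. It uses barriers, as do [6,11]. The Poisson limit in Sec. V follows Minami [12], with a change of variables taken from Aizenman and Warzel [14].

## II. The ensemble and the long-time laws

Fix $\alpha>1$ and $b>0$. For $x,y\in\mathbb Z$ let
$$H_{xy}=g_{xy}\,a(x-y),\qquad a(r)=\min\{1,(b/|r|)^\alpha\}.$$
The $g_{xy}=g_{yx}$ are otherwise independent centred real Gaussians, of variance 1 off the diagonal and 2 on it. We write $H^\ell$ for $H$ with the entries $|x-y|>\ell$ deleted, and $H^\ell_\Lambda$ for its restriction to an interval $\Lambda$.

Almost surely $|g_{xy}|\le C\log(2+|x|+|y|)$ with a random $C$. The Schur test then gives $\|[H,\chi(\cdot/n)]\|\to0$ for a compactly supported Lipschitz cutoff $\chi$. Hence $H$ and $H^\ell$ are essentially self-adjoint on finitely supported vectors, and the truncations converge to $H$ in the strong resolvent sense. Put
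$$\Psi_t=e^{-itH}\delta_0,\qquad M_p(t)=\sum_x|x|^p|\Psi_t(x)|^2,\qquad Q(x)=\sup_{|F|\le1}|\langle\delta_x,F(H)\delta_0\rangle|.$$
Let $\nu$ be the density of the averaged spectral measure of $\delta_0$. It is bounded and uniformly continuous (Lemma 3). The letter $g$ denotes a standard Gaussian independent of $H$, and $\Rightarrow$ denotes convergence in distribution.

The first theorem is preparatory.

**Theorem 1 (localization).** *For every $\epsilon>0$, $\mathbb E\,Q(x)\le C_\epsilon(1+|x|)^{-\alpha+\epsilon}$. The spectrum of $H$ is almost surely pure point. The quantity $\sup_tM_p(t)$ is almost surely finite if $0<p<2\alpha-2$, and has finite mean if $0<p<\alpha-1$.*

We can therefore write $\delta_0=\sum_j\psi_j(0)\psi_j$, where the $\psi_j$ are normalized eigenfunctions with distinct energies $\lambda_j$ and $\psi_j(0)>0$. Since $Q(x)=\sum_j\psi_j(0)|\psi_j(x)|$, we have $\sum_j\psi_j(0)\le\sum_xQ(x)<\infty$. By the definition of $\nu$, almost surely $\nu(\lambda_j)>0$ for all $j$.

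**Theorem 2 (a single sample).** *Let $2\alpha-2<p<2\alpha-1$ and $\gamma=1/(2\alpha-p)\in(\frac12,1)$. As $t\to\infty$,*
$$\frac{M_p(t)}{t^{\,p+2-2\alpha}}\ \Rightarrow\ b^{2\alpha}\Big(C_\gamma\sum_j\nu(\lambda_j)\,\psi_j(0)^{2\gamma}\Big)^{1/\gamma}S_\gamma .$$
*Here $S_\gamma>0$ is independent of $H$, $\mathbb E\,e^{-sS_\gamma}=e^{-s^\gamma}$, and*
$$C_\gamma=4\,\Gamma(1-\gamma)\,\mathbb E|g|^{2\gamma}\int_{\mathbb R}\Big|\frac{\sin u}{u}\Big|^{2\gamma}du .$$
*The limit is almost surely positive and finite.*

**Theorem 3 (eigenfunction tails).** *Draw $(\lambda,\psi)$ from the pairs $(\lambda_j,\psi_j)$ with probabilities $\psi_j(0)^2$. As $R\to\infty$, jointly with $\lambda$,*
$$R^{2\alpha-2}\sum_{|x|>R}\psi(x)^2\ \Rightarrow\ \Big(\frac{4b^\alpha\nu(\lambda)}{\alpha-1}\Big)^2\frac1{g^2}.$$

**Theorem 4 (disorder average).** *Let $\alpha-1<p<2\alpha-1$ and $\theta=(p+1)/\alpha\in(1,2)$. Then*
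$$\lim_{t\to\infty}\frac{\mathbb E\,M_p(t)}{t^{\theta-1}}=\frac{2\pi\,b^{p+1}\,\mathbb E|g|^\theta}{p+1-\alpha}\;\frac{\Gamma(1-\theta/2)}{\Gamma(\theta/2)}\int\nu(E)^2dE .$$

## III. Matrices of finite range: general formulas

In this section and the next, $\ell$ is large and $(E_j,\phi_j)$ are the eigenpairs of $H^\ell_\Lambda$. The size $N=|\Lambda|$ and the time $t$ are at most a fixed, arbitrary power of $\ell$.

We write $X\prec Y$ if, for all $\epsilon,D>0$ and large $\ell$, the bound $|X|\le\ell^\epsilon Y+\ell^{-D}$ holds for all values of the indices at once, outside an event of probability $\ell^{-D}$. We call $X$ *negligible* if $X\prec0$. For polynomially bounded $X$, the relation passes to expectations. The Schur test gives $\|H^\ell_\Lambda\|\prec1$.

### A. Averaging over the diagonal

We use two standard estimates [12,13]. They concern a fixed symmetric $N\times N$ matrix plus independent diagonal entries $v_x$ with densities at most $\varrho_x$.

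**(W)** The spectral measure of $\delta_x$, averaged over $v_x$ alone, has density at most $\varrho_x$.

**(M)** If all $\varrho_x\le\varrho$, the number $n_I$ of eigenvalues in an interval $I$ satisfies $\mathbb E[n_I(n_I-1)\cdots(n_I-k+1)]\le(\pi\varrho N|I|)^k$.

By (M), for each $D$ there is $D'$ such that all level spacings exceed $\ell^{-D'}$ with probability at least $1-\ell^{-D}$. Applying (M) to intervals of length $1/N$ gives $n_I\prec1+N|I|$ for all $I$ at once. Thus, with $K_\delta(u)=\delta/(\delta+|u|)$ and $\ell^{-C}\le\delta\le1$,
$$\sup_E\sum_jK_\delta(E_j-E)\prec1+N\delta .\tag{1}$$
These facts hold whatever the range of the matrix. For $w\le\delta$, the triangle inequality gives
$$K_w(u)K_\delta(v)\le K_\delta(u-v)\,[K_w(u)+K_w(v)].\tag{2}$$

Set $w=\ell^{-\alpha}$, $K_{jk}=K_w(E_j-E_k)$ and $s_j=\sum_{k\ne j}K_{jk}$. Then
$$\mathbb E\sum_j\phi_j(x)^2s_j\prec Nw,\qquad \mathbb E\sum_{j,k,k'\ \mathrm{distinct}}K_{jk}K_{jk'}\prec N(Nw)^2.\tag{3}$$
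To see this, let $\mu_i$ be the eigenvalues with the site $x$ deleted. They do not depend on $H_{xx}$. By interlacing, the levels $E_k$ with $k\ne j$ can be matched to distinct $\mu_i$ that are no farther from $E_j$. By (W), the average of $\sum_j\phi_j(x)^2K_w(E_j-\mu_i)$ over $H_{xx}$ is $O(w\log\ell)$. This proves the first bound.

For the second, insert $1=\sum_x\phi_j(x)^2$. The same argument and (2) bound each term by $Cw\log\ell\cdot\mathbb E\sum_{i\ne i'}K_w(\mu_i-\mu_{i'})$. The last expectation is $\prec N^2w$, by the first bound applied to the smaller matrix.

### B. Localization on the scale of the range

**Lemma 1.** *Fix $\epsilon>0$ and put $\xi=\ell^{1+\epsilon}$. Then $\phi_j(x)\phi_j(y)$ is negligible for $|x-y|\ge\xi$.*

*Proof.* Fix a real $E$ and write $G_B=(H^\ell_B-E)^{-1}$. Choose $\vartheta>0$ with $\kappa=1+3\vartheta<\alpha$.

*Step 1: a trace norm bound.* On an interval $B$, let $d(x)=\operatorname{dist}(x,\mathbb Z\setminus B)$ and $X_B=d^{-\kappa/2}G_Bd^{-\kappa/2}$. We claim that, whatever the off-diagonal entries,
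$$\mathbb P(\operatorname{tr}|X_B|>A)\le C/A .\tag{4}$$
Write $X_B=d^{-\vartheta}X'd^{-\vartheta}$. The diagonal entries of $X'^{-1}$ have densities at most $Cd(x)^{-1-\vartheta}$, and these bounds are summable uniformly in $B$. By (W), the $i$th singular value obeys $\mathbb P(\sigma_i(X')\ge u)\le C/(iu)$.

A union bound over dyadic $i$ gives $\sigma_i(X')\le2Ai^{\vartheta-1}$ for all $i$, outside probability $C/A$. Then $\sigma_{3i-2}(X_B)\le\sigma_i(d^{-\vartheta})^2\sigma_i(X')\le CAi^{-1-\vartheta}$. Summing proves (4).

*Step 2: barriers.* Take $A$ large, and choose $r_0$ with $a(r)r^\kappa\le A^{-3}$ for $r>r_0$. Call a half-integer $z$ *weak* if
$$\sum_{x<z<y,\ y-x\le r_0}|H_{xy}|(y-x)^\kappa\le A^{-3}.$$
This has a fixed positive probability, and such events are independent at distances above $2r_0$.

Let $n=\lceil\log\ell\rceil+1$. Take $n+1$ windows of length $\ell$, separated by gaps of length $\ell$. With probability tending to one, each contains a weak point. The first such points delimit intervals $B_1,\dots,B_n$ of lengths between $\ell$ and $3\ell$. On their union $B$ the matrix is block tridiagonal.

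Let $V$ be its part between different blocks, and let $X=\bigoplus X_{B_i}$, with $d$ defined blockwise. Then
$$d^{-\kappa/2}G_Bd^{-\kappa/2}=|X|^{1/2}(\operatorname{sgn}X+Y)^{-1}|X|^{1/2},\qquad Y=|X|^{1/2}d^{\kappa/2}Vd^{\kappa/2}|X|^{1/2}.$$

Condition on the off-diagonal entries of range at most $r_0$, which fixes the blocks. The events $\operatorname{tr}|X_{B_i}|\le A$ are independent, each of probability at least $1-C/A$. Suppose they all occur, and condition also on all entries inside the blocks.

For $x\in B_i$ and $y\in B_{i+1}$ we have $d(x)d(y)\le(y-x)^2$. So the short entries contribute at most $A^{-2}$ to $\|Y_{i,i+1}\|$. The remaining entries contribute a matrix whose mean squared Hilbert–Schmidt norm is at most $A^{-6}\operatorname{tr}|X_{B_i}|\operatorname{tr}|X_{B_{i+1}}|\le A^{-4}$. Hence $\|Y_{i,i+1}\|\le2/A$ with probability at least $1-A^{-2}$, independently in $i$.

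Altogether, $\|Y\|\le4/A$ with probability at least $\ell^{-C/A}$. In that case the Neumann series gives
$$\|1_{B_1}G_B1_{B_n}\|\le2A(3\ell)^\kappa(4/A)^{n-1}.$$
Given $D$, choose $A$ so that this is at most $\ell^{-D}$ and the probability is at least $\ell^{-\epsilon/2}$. Call such a $B$ a barrier. Between $x$ and $y$ there is room for $c\ell^\epsilon/\log\ell$ independent trials. So a barrier exists outside a superpolynomially small probability.

*Step 3: eigenvectors.* Let $\Lambda_-$ be the part of $\Lambda$ to the left of the barrier. Eliminating $B$ by a Schur complement gives
$$|G_\Lambda(x,y)|\le\|G_{\Lambda_-\cup B}\|\,\|H^\ell_\Lambda\|^2\,\ell^{-D}\,\|G_\Lambda\|.$$
By (W), the resolvents of all subintervals have norm at most $\ell^{D/4}$, outside probability $CN^3\ell^{-D/4}$. As $D$ is arbitrary, $\mathbb P(|G_\Lambda(x,y)|>1)$ decays faster than any power of $\ell$, uniformly in $E$. By Fubini, the set of $|E|\le\ell$ with $|G_\Lambda(x,y)|>1$ has negligible measure.

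If all spacings exceed $\delta\le1$, this set contains the interval of radius $\delta|\phi_j(x)\phi_j(y)|/3$ about $E_j$. Taking $\delta=\ell^{-D'}$ finishes the proof. ∎

Let the *centre* $x_j$ be a point where $|\phi_j|$ is largest. By Lemma 1, $\phi_j$ is negligible beyond distance $\xi$ from $x_j$. For a set $S$, let $S^+$ be its $\xi$-neighbourhood, and let $S^-$ be the set of points whose $\xi$-neighbourhood lies in $S$. For $v=\sum v_k\phi_k$ of polynomially bounded norm, up to negligible errors,
$$\sum_{x_k\in S^-}|v_k|^2\le\|1_Sv\|^2\le\sum_{x_k\in S^+}|v_k|^2.\tag{5}$$

**Lemma 2 (locality).** *Let $x\in\Lambda'\subset\Lambda$ with $\operatorname{dist}(x,\Lambda\setminus\Lambda')\ge2\xi$, and fix $D$. Every eigenpair of one of $H^\ell_\Lambda$, $H^\ell_{\Lambda'}$ with $|\phi(x)|\ge\ell^{-D}$ agrees with an eigenpair of the other, up to sign and a negligible error.*

*Proof.* By Lemma 1, the restriction of $\phi$ to the $\xi$-neighbourhood of $x$ solves both eigenvalue equations with negligible error. Now use the polynomial lower bound on the spacings. ∎

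Duhamel's formula and Lemma 1 likewise give
$$\|(e^{-itH^\ell}-e^{-itH^\ell_\Lambda})\delta_x\|\prec0\qquad\text{if }\operatorname{dist}(x,\mathbb Z\setminus\Lambda)\ge2\xi.\tag{6}$$

### C. Density of states

**Lemma 3.** *The function $\nu$ is bounded and uniformly continuous. The normalized mean level density of $H^\ell_B$, with $|B|=m$, converges to $\nu$ uniformly when $m\to\infty$ and $m\ell^{-\alpha}\to0$.*

*Proof.* Split off from the diagonal an independent common shift of variance $1/m$, with density $f$. The rest of the diagonal has covariance at least the identity, so (W) still applies to the remaining matrix $H'$. The unnormalized level density is $\mathbb E\operatorname{tr}f(H'-E)$.

Change the off-diagonal part by $V$, where $\pm V\le\mathcal D$ for a diagonal matrix $\mathcal D$ depending only on $V$. Interpolate linearly and use $|\operatorname{tr}Vf'(H'-E)|\le\operatorname{tr}\mathcal D|f'|(H'-E)$. By (W), the density changes by at most
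$$C\|f'\|_1\,\mathbb E\operatorname{tr}\mathcal D\le C\sqrt m\,\mathbb E\operatorname{tr}\mathcal D.$$

For the deletion of entries beyond range $\ell$, take $\mathcal D=\|V\|$, whose mean is $O(\sqrt m\,\ell^{-\alpha})$. The normalized density changes by $O(m\ell^{-\alpha})$.

Next cut $B$ into intervals of lengths $m_1$ and $m_2$. The crossing entries with range in $[r,2r)$ occupy $O(r)$ sites and have mean norm $O(r^{1/2-\alpha})$. So we can achieve $\mathbb E\operatorname{tr}\mathcal D\le C\sum r^{3/2-\alpha}$, summed over dyadic $r\le m$. The untruncated densities $\nu_m$ therefore satisfy
$$\|m\nu_m-m_1\nu_{m_1}-m_2\nu_{m_2}\|_\infty\le Cm^{1-c}$$
for some $c\in(0,1)$. They converge uniformly along powers of two, and then along all $m$ by binary expansion. Translation invariance and strong resolvent convergence identify the limit as $\nu$. Each $\nu_m$ is bounded and uniformly continuous. ∎

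## IV. Renormalization of the range

### A. One step

Let $L>\ell$ and $W=H^L_\Lambda-H^\ell_\Lambda$, which is independent of $H^\ell_\Lambda$. Let $(E'_i,\phi'_i)$ be the eigenpairs of $H^L_\Lambda$. Put $W_{kj}=\langle\phi_k,W\phi_j\rangle$ and $U_{kj}=\langle\phi_k,e^{-itH^L_\Lambda}\phi_j\rangle$. Define
$$h_{kj}=\frac{e^{-iE_jt}-e^{-iE_kt}}{E_j-E_k},\qquad \rho_t(\Delta,v)=\frac{4v^2}{\Delta^2+4v^2}\sin^2\Big(\frac t2\sqrt{\Delta^2+4v^2}\Big).$$

**Lemma 4.** *Suppose $N\le\ell^\beta$ for a fixed $\beta<\alpha$. Then $W_{kj}\prec w$ and*
$$\langle\phi_j,\phi_i'\rangle\prec K_w(E_j-E_i'),\qquad \sup_{|F|\le1}|\langle\phi_k,F(H^L_\Lambda)\phi_j\rangle|\prec K_{jk}.\tag{7}$$
*If $s_j\le\ell^{-c}$ for a fixed $c>0$, some eigenpair $(E',\phi')$ satisfies $E'-E_j\prec w$, $\|\phi'-\phi_j\|\prec s_j$ and*
$$\Big\|\phi'-\phi_j-\sum_{k\ne j}\frac{W_{kj}}{E_j-E_k}\phi_k\Big\|\prec s_j^2.\tag{8}$$
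*The evolution satisfies*
$$\|e^{-itH^L_\Lambda}\phi_j-e^{-it(E_j+W_{jj})}\phi_j\|^2\prec tws_j,\tag{9}$$
$$|U_{kj}|^2-\rho_t(E_j-E_k+W_{jj}-W_{kk},W_{kj})\prec tw\,K_{jk}\sum_{k'\ne j,k}K_{jk'}\quad(k\ne j),\tag{10}$$
$$\sum_{k\ne j}|U_{kj}-W_{kj}h_{kj}|^2\prec(Nw)^3\quad(0\le t\le N).\tag{11}$$

*Proof.* Given $H^\ell_\Lambda$, each $W_{kj}$ is centred Gaussian with variance $O(w^2)$. So $\bar w=\max|W_{kj}|\prec w$.

The components $v_k=\langle\phi_k,\phi'\rangle$ of an eigenvector satisfy
$$(E'-E_k)v_k=\sum_{k'}W_{kk'}v_{k'}.\tag{12}$$
Hence $|v_k|\le\min\{1,\bar w\|v\|_1/|E'-E_k|\}$. Summing over $k$,
$$\|v\|_1\le\#\{k:|E_k-E'|\le1/N\}+\bar w\|v\|_1\sum_{|E_k-E'|>1/N}|E_k-E'|^{-1}.$$
By (1), the count is $\prec1$ and the last sum is $\prec N$. Since $Nw\le\ell^{\beta-\alpha}$, we get $\|v\|_1\prec1$, and with it the first part of (7). The second part follows by summing over $i$, using (1) and (2).

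For (8), note that $\sum_i\langle\phi_j,\phi_i'\rangle^2=1$ while $\sum_i|\langle\phi_j,\phi_i'\rangle|\prec1$. So some $\phi'$ has $1/|v_j|\prec1$, and (7) gives $E'-E_j\prec w$. The assumption on $s_j$ now gives $v_k\prec K_{jk}$ for $k\ne j$. After a choice of sign, $1-v_j\prec s_j^2$. Substitution in (12) yields $(E_j-E_k)v_k-W_{kj}\prec ws_j$, which proves (8).

For the evolution we use
$$i\dot U_{kj}=E_kU_{kj}+\sum_{k'}W_{kk'}U_{k'j},$$
where $U_{k'j}\prec K_{jk'}$ at all times by (7). The equation for $k=j$ gives $U_{jj}-e^{-it(E_j+W_{jj})}\prec tws_j$. This implies (9) by unitarity.

The equations for $U_{jj}$ and $U_{kj}$ form a two-level system with a source $\prec w\sum_{k'\ne j,k}K_{jk'}$. Without the source, the transition probability is the $\rho_t$ in (10). Both the exact and the two-level amplitudes are $\prec K_{jk}$, so Duhamel's formula gives (10).

For $t\le N$, the equation gives $U_{kj}-e^{-iE_jt}\delta_{kj}\prec Nw$. Together with (7), this difference is $\prec NwK_{1/N}(E_j-E_k)$. So its $\ell^1$ norm in $k$ is $\prec Nw$, and the same holds for $W_{kj}h_{kj}$. Substituting back gives $U_{kj}-W_{kj}h_{kj}\prec(Nw)^2$ for $k\ne j$. The product of the $\ell^1$ and $\ell^\infty$ bounds is (11). ∎

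### B. Iteration and proof of Theorem 1

Fix $0<\eta<(\alpha-1)/10$. Given a large $\ell_0$, define the stages
$$\ell_{n+1}=\ell_n^{1+\eta/2},\qquad \Lambda_n=[-\ell_n^{1+\eta},\ell_n^{1+\eta}],\qquad H_n=H^{\ell_n}_{\Lambda_n}.$$
To pass from $H_n$ to $H_{n+1}$, we increase the range inside $\Lambda_n$ by Lemma 4 and then enlarge the interval by Lemma 2. We write $c_j=\phi_j(0)$, with signs chosen so that $c_j\ge0$.

**Lemma 5.** *We have $\sum_j|\phi_j(x)|\prec1$ and $\sum_x|\phi_j(x)|\prec1$.*

*Proof.* Suppose both sums are $\prec\ell^\tau$ for all intervals of polynomial size. This holds with $\tau=1$ by Lemma 2 and Cauchy–Schwarz. Let $L=\ell^{1+\eta/2}$. On intervals of length at most $\ell^{1+\eta}$, the change of basis in (7) has absolute row and column sums $\prec1$. So at range $L$ both sums are $\prec L^{\tau/(1+\eta/2)}$. Lemma 2 extends this to all intervals of polynomial size. Finitely many repetitions make the exponent as small as desired. ∎

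*Proof of Theorem 1.* Let $|x|$ be large. Take $\ell_0=|x|^{1-\epsilon}$, with $\epsilon$ so small that $x$ lies in the middle half of $\Lambda_0$. Put $\delta=\ell_0^{-\alpha}$. Using the eigenpairs of $H_n$, define
$$Q_n=\sum_j|\phi_j(0)\phi_j(x)|\ \le\ \Theta_n=\sum_{j,k}|\phi_j(0)|\,K_\delta(E_j-E_k)\,|\phi_k(x)|.$$

We first show $\mathbb E\,\Theta_0\prec\delta$. Let $\mathfrak m_y$ be the measure with masses $|\phi_k(y)|$ at the points $E_k$, computed at range $\ell_0$ in the interval of radius $2\ell_0^{1+\epsilon}$ about $y$. By Lemma 2, $\Theta_0$ equals $\iint K_\delta(E-E')\,\mathfrak m_0(dE)\,\mathfrak m_x(dE')$ up to a negligible error. The two measures are independent, and $\mathfrak m_0(\mathbb R)\prec1$.

For fixed $E$, the mean of $\int K_\delta(E-E')\,\mathfrak m_y(dE')$ does not depend on $y$. Sum it over the middle half of $\Lambda_0$. By Lemmas 2 and 5 and (W), the result is $\prec\mathbb E\sum_kK_\delta(E-E_k)\prec|\Lambda_0|\delta$. So each term is $\prec\delta$, as required.

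By (7), (2), (1) and Lemma 2, $\Theta_{n+1}\prec\Theta_n$. Thus $\mathbb E\,Q_n\prec\delta$ for each fixed $n$.

For the later stages, split $F(H^{\ell_{n+1}}_{\Lambda_n})$ into its diagonal and off-diagonal parts in the eigenbasis of $H_n$. The diagonal part contributes at most $Q_n$ to the $(x,0)$ entry. The off-diagonal part maps $\delta_0$ to a vector of squared norm
$$\prec\sum_k\Big(\sum_{j\ne k}K_{jk}c_j\Big)^2\prec\sum_jc_j^2s_j .$$
By (3) and Lemma 2, $\mathbb E\,Q_{n+1}\le\mathbb E\,Q_n+C\ell_n^{-(\alpha-1)/3}$, uniformly in $n$. Summing from a sufficiently large fixed $n$ gives $\limsup_n\mathbb E\,Q_n\prec\delta$. Total variation is lower semicontinuous under weak convergence, so $Q(x)\le\liminf Q_n$. Fatou's lemma gives the bound on $\mathbb E\,Q(x)$.

Since $|\Psi_t|\le Q\in\ell^2$, the orbit of $\delta_0$ is precompact. The same holds at every site, so the spectrum is pure point. The claims on moments follow from $M_p^{1/2}\le\sum|x|^{p/2}Q(x)$ and $M_p\le\sum|x|^pQ(x)$. ∎

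### C. Removing the cutoff

**Lemma 6.** *Let $\Lambda\supset[-\ell^{1+\eta},\ell^{1+\eta}]$. With probability tending to one, every eigenpair of $H^\ell_\Lambda$ with $c_j\ge2\ell^{-\eta}$ is within $\ell^{1-\alpha+6\eta}$ of one of the pairs $(\lambda_i,\psi_i)$. With a suitable labelling, the following hold in probability: $(E_j,\phi_j)\to(\lambda_j,\psi_j)$ for each $j$, and $(c_j)\to(\psi_j(0))$ in $\ell^q$ for every $q>1$.*

*Proof.* Start the stages at $\ell_0=\ell$; Lemma 2 lets us replace $\Lambda$ by $\Lambda_0$. Call an eigenpair of $H_n$ *heavy* if $c_j\ge\ell_n^{-\eta}$. By (3) and Markov's inequality, all heavy pairs have $s_j\le\ell_n^{1-\alpha+4\eta}$, outside probability $\ell_n^{-\eta/2}$. The sum of these probabilities over $n$ tends to zero.

By Lemmas 4 and 2, each heavy pair then has a successor at stage $n+1$. Its vector moves by at most $\ell_n^{1-\alpha+5\eta}$, and its energy by at most $\ell_n^{\eta-\alpha}$. The successor is again heavy. So the chain of successors converges, and testing against finitely supported vectors shows that the limit is an eigenpair of $H$.

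Heavy levels at stage $n$ are at least $\frac12\ell_n^{-1-4\eta}$ apart. This is far more than their subsequent motion, so the limiting energies are distinct.

There are at most $\ell_n^{2\eta}$ heavy pairs, so the total later change of their $c_j$ tends to zero. By Lemma 5, the other pairs have $\sum c_j^q\prec\ell_n^{-\eta(q-1)}$. Taking $q=2$ shows that the limits from all stages exhaust $\delta_0$. They are therefore exactly the $\psi_j$. The convergence in $\ell^q$ follows from the same bounds and $\sum\psi_j(0)<\infty$. ∎

**Lemma 7.** *For every $\epsilon>0$ and all $t,L,r\ge1$,*
$$\mathbb E\|(e^{-itH}-e^{-itH^L})\delta_0\|^2\le C_\epsilon\,tL^{1-2\alpha+\epsilon},\qquad \mathbb E\|1_{|x|>r}\Psi_t\|^2\le C_\epsilon\,tr^{1-2\alpha+\epsilon}.$$

*Proof.* By dyadic summation, it suffices for the first bound to compare $H^L$ with $H^{2L}$ for $t\le L^{2\alpha}$. Take $\ell=L^{1-\epsilon}$ and $N=L^{1+\epsilon}$ with $\epsilon$ small, and apply (9) to both ranges. By Lemma 1, the two values of $W_{jj}$ differ negligibly. So (3) gives
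$$\mathbb E\|e^{-itH^L_\Lambda}-e^{-itH^{2L}_\Lambda}\|^2_{\rm HS}\prec tw^2N^2 .$$
Keep only the columns in the middle half of $\Lambda$. By (6) and translation invariance, the mean square difference on $\delta_0$ in infinite volume is $\prec tw^2N$. This is the claim after renaming $\epsilon$. The second bound follows by taking $L=r^{1-\epsilon}$ and using Lemma 1 and (6). ∎

## V. Analysis of the distant resonances

Given a large length $R$, we use the scales
$$\ell=R^{1-4\epsilon},\quad \xi=R^{1-3\epsilon},\quad m=\lfloor R^{1-2\epsilon}\rfloor,\quad R_\pm=R^{1\pm\epsilon},\quad L=R^{1+2\epsilon},\quad \Lambda=[-R^{1+3\epsilon},R^{1+3\epsilon}].$$
Here $\epsilon$ is fixed and small in terms of $\alpha$. Then $Nw=R^{1-\alpha+O(\epsilon)}$ and Lemma 4 applies. Theorem 1 and Lemmas 6 and 7 are used with losses in the exponent much smaller than $\epsilon$. We tile $\mathbb Z$ by the boxes $B_n=[nm,(n+1)m)$.

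### A. Poisson statistics of the partners

In Secs. V A–V C the index $j$ refers to states that overlap the origin. By Lemma 2, we may take them to be eigenpairs of $H^\ell_O$, where $O=[-2\xi,2\xi]$. The index $k$ refers to eigenpairs of $H^\ell_\Lambda$ with $|x_k|\ge R_-/2$. Put
$$y_k=x_k/R,\qquad \omega_{kj}=R(E_k-E_j),\qquad \mathcal W_\delta=\{(y,\omega):\delta\le|y|\le1/\delta,\ |\omega|\le1/\delta\}.$$
We choose $\delta>0$ so that almost surely no $\psi_j(0)$ equals $\delta$. This excludes only countably many values.

**Lemma 8.** *For each $j$ with $c_j>\delta$, take the points $(y_k,\omega_{kj})\in\mathcal W_\delta$ with marks $W_{kj}/a(x_k)$. Jointly with $(E_j,c_j)\to(\lambda_j,\psi_j(0))$, these converge in distribution to conditionally independent Poisson processes of intensities $\nu(\lambda_j)\,dy\,d\omega$, with independent standard Gaussian marks.*

*Proof.* Condition on $H^\ell_O$. By Lemma 2, we may replace the distant levels by those of the independent matrices $H^\ell_{B_n}$. The exceptions are states concentrated within $O(\xi)$ of the ends of the boxes. By (W), their expected number in the windows is $O(\xi/m)$.

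There are $O(R/m)$ relevant boxes. By Lemma 3, each contributes points to the $j$th process with intensity $(m/R)(\nu(E_j)+o(1))\,d\omega$. The Poisson limit follows if the conditional expected number of pairs of points from a common box tends to zero in probability. For two points of the same process, (M) bounds this number by $O(m/R)$.

For $j\ne j'$ the number is at most $C(R/m)\Phi(E_j,E_{j'})$. Here $\Phi(E,E')=\mathbb E[n(E)n(E')]$, and $n(E)$ counts the levels of one box within $1/(\delta R)$ of $E$. Clearly $\iint\Phi=(2m/\delta R)^2$. It remains to bound the joint density of $(E_j,E_{j'})$.

By Lemma 6, outside an event of arbitrarily small probability, each $\phi_j$ with $c_j>\delta$ is within $1/10$ of a member of a fixed finite set of finitely supported unit vectors. Suppose $\phi_j$ and $\phi_{j'}$ are close to the members $u$ and $u'$. Disintegrate the law of $H^\ell_O$ along the planes $H^\ell_O+s\,uu^T+s'u'u'^T$. The conditional density of $(s,s')$ is bounded independently of $R$. The Jacobian of $(s,s')\mapsto(E_j,E_{j'})$ is
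$$\langle u,\phi_j\rangle^2\langle u',\phi_{j'}\rangle^2-\langle u,\phi_{j'}\rangle^2\langle u',\phi_j\rangle^2\ge\tfrac12 .$$
The characteristic polynomial has degree at most two in $(s,s')$. By Bézout's theorem, a given $(E,E')$ has at most four such preimages. The area formula therefore bounds the mean of $\Phi(E_j,E_{j'})$ on this event by $C\iint\Phi$. The number of pairs is again $O(m/R)$.

Finally, given $H^\ell_\Lambda$, the marks are jointly Gaussian. For $x$ within $\xi$ of $x_k$ and $y\in O$, we have $\ell<|x-y|\le L$ and $a(x-y)=(1+o(1))a(x_k)$. By orthonormality, the covariances of the marks are $\delta_{kk'}\delta_{jj'}+o(1)$. ∎

### B. A single sample: proof of Theorem 2

Take $R=t$ and write $M_p=\int_0^\infty pr^{p-1}\|1_{|x|>r}\Psi_t\|^2dr$.

The square root of the part $r<R_-$ is at most $\sum_x\min(|x|,R_-)^{p/2}Q(x)$. Its mean is $o(R^{p/2+1-\alpha})$ by Theorem 1, because $p>2\alpha-2$. The part $r>R_+$ has mean $o(R^{p+2-2\alpha})$ by Lemma 7, because $p<2\alpha-1$.

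The remaining part is a squared seminorm of $\Psi_t$, with weight at most $R_+^p$. We make two replacements in it.

1. Replace $H$ by $H^L_\Lambda$. By Lemma 7 and (6), the mean squared error is $\prec R_+^p\,tL^{1-2\alpha}$.
2. Expand $\delta_0=\sum c_j\phi_j$ and use (11). Since $\sum c_j\prec1$, the squared error is $\prec R_+^p(Nw)^3$.

Both errors are $o(R^{p+2-2\alpha})$. The diagonal terms are negligible for $|x|>R_-$.

By (5), it therefore suffices to find the limit of
$$Z=R^{2\alpha-2}\sum_kf_R(y_k)\Big|\sum_jc_jW_{kj}h_{kj}\Big|^2 .$$
Here $f_R$ is either of two weights that vanish for $R|y|<R_-/2$, satisfy $0\le f_R(y)\le C|y|^p$, and tend to $|y|^p$ locally uniformly in $y\ne0$. Note that
$$|h_{kj}|^2=R^2\varphi(\omega_{kj}),\qquad \varphi(\omega)=\frac{4\sin^2(\omega/2)}{\omega^2}.$$

Retain the terms with $c_j>\delta$ and $(y_k,\omega_{kj})\in\mathcal W_\delta$. Let $Z'$ be the same expression formed from the other terms. Dropping them changes $\sqrt Z$ by at most $\sqrt{Z'}$.

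For $v$ supported in $O$, the conditional variance of $\langle\phi_k,Wv\rangle$ is at most $Ca(x_k)^2\|v\|^2$. Averaging over $W$ therefore gives
$$\mathbb E_W\min(1,Z')\le C\sum_{\text{dropped }(j,k)}\min\{1,\,c_j^2|y_k|^{-1/\gamma}\varphi(\omega_{kj})\}.$$
Now condition on $H^\ell_O$. Insert $1\le2\sum_{|x-x_k|\le\xi}\phi_k(x)^2$ and apply (W) at the site $x$. This bounds the sum over $k$ by $C$ times the integral over $dy\,d\omega$. When $c_j>\delta$, the integral runs only over the complement of $\mathcal W_{2\delta}$.

The integral over the whole plane is $Cc_j^{2\gamma}\int\varphi^\gamma$, which is finite because $\frac12<\gamma<1$. Hence
$$\mathbb E[\min(1,Z')\mid H^\ell_O]\le C\sum_j\min\{c_j^{2\gamma},e(\delta)\}+o(1),$$
where $e(\delta)\to0$ as $\delta\to0$. By Lemma 6 with $q=2\gamma$, the right side tends to zero in probability when $R\to\infty$ and then $\delta\to0$.

Among the retained terms, each $k$ is paired with at most one $j$ with probability tending to one, since the $\lambda_j$ are distinct. Lemma 8 then gives
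$$Z\Rightarrow b^{2\alpha}\sum_j\psi_j(0)^2\sum_{(y,\omega,g)\in\Pi_j}g^2|y|^{-1/\gamma}\varphi(\omega),$$
where the $\Pi_j$ are the marked Poisson processes on the whole plane. Use
$$\int_{\mathbb R}\big(1-e^{-A|y|^{-1/\gamma}}\big)dy=2\Gamma(1-\gamma)A^\gamma .$$
Given $H$, the Laplace transform of the limit is then
$$\exp\Big[-(sb^{2\alpha})^\gamma C_\gamma\sum_j\nu(\lambda_j)\psi_j(0)^{2\gamma}\Big].\qquad∎$$

### C. Eigenfunction tails: proof of Theorem 3

It suffices to treat the states with $c_j>\delta$ and then let $\delta\to0$. By (3), with probability tending to one they all have $s_j\le R^\epsilon Nw$. So (8) holds with error $R^{2-2\alpha+O(\epsilon)}$.

Lemma 6, applied at range $L$ with small $\eta$, puts the resulting eigenvector $\phi'$ within $L^{1-\alpha+6\eta}$ of $\psi_j$. Both errors are $o(R^{1-\alpha})$. By (5), it remains to find the limit of
$$R^{2\alpha-2}\sum_{|x_k|>R\pm\xi}\frac{W_{kj}^2}{(E_j-E_k)^2}.$$

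The points outside a large window are dropped exactly as in Sec. V B. The required integrability is now $\iint_{|y|>1/2}\min\{1,|y|^{-2\alpha}\omega^{-2}\}\,dy\,d\omega<\infty$, which holds for $\alpha>1$. By Lemma 8, the limit is the sum of $b^{2\alpha}g^2|y|^{-2\alpha}\omega^{-2}$ over the points of $\Pi_j$ with $|y|>1$.

We have $\int(1-e^{-A/\omega^2})d\omega=2\sqrt{\pi A}$ and $\mathbb E|g|=\sqrt{2/\pi}$. So the conditional Laplace transform of the limit is
$$e^{-A_j\sqrt{2s}},\qquad A_j=\frac{4b^\alpha\nu(\lambda_j)}{\alpha-1}.$$
This is the Laplace transform of $A_j^2/g^2$. ∎

### D. The disorder average: proof of Theorem 4

Take $R=t^{1/\alpha}$, so that $t^{\theta-1}=R^{p+1-\alpha}$. The sites $|x|<2R_-$ contribute $o(t^{\theta-1})$ to $\mathbb E\,M_p$, by Theorem 1 and $|\Psi_t|^2\le Q$. So do the sites $|x|>R_+/2$, by Lemma 7. Consider
$$\Sigma=\frac1m\sum_{R_-\le|nm|\le R_+}|nm|^p\;\mathbb E\|1_{B_n}e^{-itH}1_{B_0}\|_{\rm HS}^2 .$$
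By translation invariance, $\Sigma=\sum_xf(x)\,\mathbb E|\Psi_t(x)|^2$. Here $f(x)\le C|x|^p$, and $f(x)=(1+o(1))|x|^p$ for $2R_-\le|x|\le R_+/2$. It is thus enough to evaluate $\Sigma$.

*Reduction to two levels.* By Lemma 7 and (6), replacing $H$ by $H^L_\Lambda$ changes $\sqrt\Sigma$ by $o(t^{(\theta-1)/2})$. Apply (5) on both sides of the evolution operator. The squared Hilbert–Schmidt norm then lies between the sums of $|U_{kj}|^2$ over $x_j\in B_0^\mp$, $x_k\in B_n^\mp$.

Replace $|U_{kj}|^2$ by the two-level expression in (10). By (3), the total error in $\Sigma$ is
$$\prec R_+^p\,m^{-1}\,tw\,N(Nw)^2=R^{p+2-2\alpha+O(\epsilon)},$$
which is $o(t^{\theta-1})$.

Next use Lemma 2. The upper sum is at most the sum over all eigenpairs of the two boxes, each enlarged by $3\xi$ at both ends. The lower sum is at least the sum over eigenpairs of $H^\ell_{B_0}$ and $H^\ell_{B_n}$ centred at least $3\xi$ from the ends. In either case the two families are independent. By Lemma 3 and (W), each has mean level density $m(\nu+o(1))$, uniformly in the energy.

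*The coupling.* Given the entries inside the two boxes, $W_{kj}$ is centred Gaussian. Its standard deviation lies between deterministic values $\sigma_\pm=(1\pm o(1))a(nm)$. Its density therefore lies between $(1-o(1))$ times that of $\sigma_-g$ and $(1+o(1))$ times that of $\sigma_+g$.

*The level shifts.* The mean of the diagonal entries in the second box is a Gaussian $\zeta$ of variance of order $1/m$, independent of the traceless part. It shifts all $E_k$ and leaves the $\phi_k$ and $W_{jj}-W_{kk}$ unchanged.

We have $W_{jj}-W_{kk}\prec w$, and $mw$ is a negative power of $R$. So translating $\zeta$ by $W_{jj}-W_{kk}$ changes its density by a factor $1+o(1)$ on $|\zeta|\le1$. The complement has exponentially small probability. We may therefore delete $W_{jj}-W_{kk}$ from the argument of $\rho_t$.

*Evaluation.* The bounds for one pair of boxes have become
$$m^2\int\big[J(\Delta)+o(1)\big]\,\mathbb E\rho_t(\Delta,\sigma_\pm g)\,d\Delta,\qquad J(\Delta)=\int\nu(E)\nu(E+\Delta)\,dE .$$
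For fixed $\delta>0$, the region $|\Delta|>\delta$ contributes $O(m^2a(nm)^2)$. Its total in $\Sigma$ tends to zero, since $p<2\alpha-1$. By continuity we may replace $J(\Delta)$ by $J(0)$.

What remains is a Riemann sum in $y=nm/R$. Its integrand is continuous for $y\neq0$ and bounded by $C\min(|y|^{p-\alpha},|y|^{p-2\alpha})$. Hence
$$\Sigma\sim2J(0)\int_0^\infty r^p\,\mathbb E\!\int\rho_t\big(\Delta,g(b/r)^\alpha\big)\,d\Delta\,dr=\frac{2J(0)\,b^{p+1}\,\mathbb E|g|^\theta}{\alpha}\int_0^\infty\!\!\int\frac{\rho_t(\Delta,v)}{v^{1+\theta}}\,d\Delta\,dv .$$
In polar coordinates for $(\Delta,2v)$, the last double integral is
$$2t^{\theta-1}\int_0^\pi(\sin\phi)^{1-\theta}d\phi\int_0^\infty\frac{\sin^2u}{u^\theta}\,du=\frac{\pi\,\Gamma(1-\theta/2)}{(\theta-1)\,\Gamma(\theta/2)}\;t^{\theta-1}.$$
Since $\alpha(\theta-1)=p+1-\alpha$, this is the stated constant. ∎

## VI. Conclusion

For every fixed bandwidth, the localized phase divides into three regions according to the long-time behavior of $\langle|r|\rangle=M_1(t)$:

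| | single sample | disorder average |
|---|---|---|
| $1<\alpha<3/2$ | $t^{3-2\alpha}$, in distribution | $t^{2/\alpha-1}$ |
| $3/2<\alpha<2$ | almost surely bounded | $t^{2/\alpha-1}$ |
| $\alpha>2$ | almost surely bounded | bounded |

The range in which [1] found superdiffusion at short times is thus also a range of unending motion. Its short-time exponent $1/(2\alpha-1)$ returns as the index of the stable law. For $\alpha<5/4$ the displacement grows faster than $t^{1/2}$ even at long times. The averaged second moment continues to grow, as $t^{3/\alpha-1}$, for $3/2<\alpha<3$.

Theorem 3 also qualifies the tail $r^{-2\alpha}$ of [1]. By Theorem 1, that power bounds $\psi(r)^2$ at any given distant site with high probability, up to a factor $r^\epsilon$. Summing it would give a weight $R^{1-2\alpha}$ beyond $R$. The true weight is larger by a factor $R$, and it is carried by a few resonant states.

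As a heuristic check, the weight in Theorem 3 is of order one at $R\sim(\nu b^\alpha)^{1/(\alpha-1)}$. With $\nu\sim b^{-1/2}$ this is the localization length $b^{(2\alpha-1)/(2\alpha-2)}$ found in [1]. Our estimates are not uniform in $b$, so they prove neither this scaling nor the crossover from the short-time law. The borderline cases $p=2\alpha-2$ for a single sample and $p=\alpha-1$ for the average also remain open.
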